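# Qualitative Sequential Decision Making Under Possibilistic Uncertainty: A discriminating criterion that can be optimized in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a qualitative criterion can be free of the drowning effect and still be optimized efficiently in possibilistic Markov decision processes. We first construct a refinement of binary possibilistic utility (PU) that satisfies strict independence. It is an expected utility valued in noncommutative power series. For finite processes with terminal consequences whose policies induce normalized lotteries, an optimal policy exists and can be computed in deterministic polynomial time, even if the horizon is infinite and the scale is part of the input. We then consider the complete, strictly independent refinements that are indifferent to the order in which independent uncertainties are resolved. On scales of unbounded size, optimizing any of them is at least as hard as finding the lexicographically first term of a symbolic determinant, a problem that contains symbolic determinant identity testing. The usual leximax-leximin criterion is exactly that hard.

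## 1 INTRODUCTION

Possibilistic decision theory is meant for problems in which uncertainty and preferences are only known on an ordinal scale. Its basic criteria are the optimistic and pessimistic utilities (Dubois and Prade (1995)) and the binary possibilistic utility that unifies them (Giang and Shenoy (2001)). They can be optimized by dynamic programming in sequential problems (Sabbadin (1999); Perny et al. (2005); Fargier et al. (2011); Drougard et al. (2013)). However, they suffer from the *drowning effect*: a strict improvement in one contingency often leaves the overall value unchanged.

Fargier and Sabbadin (2005) removed this effect in one-stage problems by means of leximin and leximax, and showed that the resulting criteria are expected utilities. Weng (2005) proposed a refinement of PU on compound lotteries, called RPU, in which each trajectory is recorded as the sorted list of its possibility degrees. He left open its computation by an expected utility and its use in dynamic problems. Ben Amor et al. (2018, 2019) extended the lexicographic criteria to Markov decision processes (MDPs). Their exact algorithms handle matrices with one row per trajectory, which can grow exponentially with the horizon. Their polynomial variants truncate these matrices.

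It thus remains to know whether discrimination and tractability are compatible. We show that the answer depends on a feature shared by these proposals: they sort the degrees met along a trajectory, and so forget their order.

If this order is kept, PU has a strictly independent refinement that can be optimized in deterministic polynomial time (Theorems 1 and 3). This holds on arbitrary finite scales and over an infinite horizon, provided that consequences are terminal and policies induce normalized lotteries.

If the order of resolution of uncertainty is required to be irrelevant, we meet a barrier. When the scale is part of the input, *every* complete, strictly independent refinement is at least as hard to optimize as it is to compute the first term of a symbolic determinant, and one of them is no harder (Theorem 4 and Corollary 1). A deterministic polynomial algorithm for any of them would imply circuit lower bounds that are currently unknown. As an application, we determine the complexity of leximax-leximin up to polynomial reductions (Theorem 5).

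Several of our tools are classical. Ordered noncommutative series go back to Neumann (1949), and Bonet and Pearl (2002) used series in one infinitesimal for order-of-magnitude MDPs. Optimizing one coefficient at a time comes from Miller and Veinott (1969), and counting eliminated actions from Ye (2011). Lemma 4 is an ordered form of the basis method for weighted automata (Schützenberger (1961); Tzeng (1992); Raz and Shpilka (2005)). Lemma 5 follows the tradition of deriving linearity from bisymmetry (Aczél (1948)).

Section 2 gives the framework and the axioms. Section 3 defines the new criterion and Section 4 optimizes it. Section 5 proves the lower bound. Section 6 treats the lexicographic criteria, and Section 7 concludes.

## 2 POSSIBILISTIC LOTTERIES AND PROCESSES

Let $V$ be a finite chain with bounds $0$ and $1$, maximum $\vee$, minimum $\wedge$ and order reversing involution $n$. Let $X$ be a finite set of consequences, with a best element $\overline x$ and a worst element $\underline x$.

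A *lottery* is either a consequence or a finite unordered list $[\lambda_1/\pi_1,\dots,\lambda_k/\pi_k]$, where the $\pi_i$ are lotteries, $\lambda_i\in V\setminus\{0\}$ and $\bigvee_i\lambda_i=1$. Repetitions are allowed and no reduction is assumed. A lottery is thus a finite tree, whose paths from the root to a leaf are called *trajectories*. The possibility $\pi(x)$ of $x$ is the maximum, over trajectories ending in $x$, of the least degree on the trajectory.

The scale $U_V=\{\langle\lambda,\mu\rangle:\lambda\vee\mu=1\}$ is ordered by $\langle\lambda,\mu\rangle\ge\langle\lambda',\mu'\rangle$ iff $\lambda\ge\lambda'$ and $\mu\le\mu'$. Let $u:X\to U_V$ and $v:X\to V$ send $\overline x$ and $\underline x$ to the top and the bottom of their scales. With $\vee$ and $\wedge$ acting componentwise on pairs, the three basic criteria are

$$PU(\pi)=\bigvee_x \pi(x)\wedge u(x),\qquad U^+(\pi)=\bigvee_x\pi(x)\wedge v(x),\qquad U^-(\pi)=\bigwedge_x n(\pi(x))\vee v(x).$$

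We consider the following axioms for a preference relation $\succsim$ on lotteries.

$(E1)$ (Total preorder) $\succsim$ is transitive and complete.

$(E2)$ (Refinement) $PU(\pi)>PU(\pi')\Rightarrow\pi\succ\pi'$.

$(E3)$ (Strict independence)
$\pi\succsim\pi'\iff[\lambda_1/\pi,\lambda_2/\pi_2,\dots,\lambda_k/\pi_k]\succsim[\lambda_1/\pi',\lambda_2/\pi_2,\dots,\lambda_k/\pi_k]$.

$(E4)$ (Commutation)
$\big[\lambda_i/[\mu_j/\pi_{ij}]_{j\le l}\big]_{i\le k}\sim\big[\mu_j/[\lambda_i/\pi_{ij}]_{i\le k}\big]_{j\le l}$.

Axioms $(E2^+)$ and $(E2^-)$ are obtained from $(E2)$ by replacing $PU$ with $U^+$ and $U^-$. Axiom $(E3)$ expresses both dynamic consistency and the absence of drowning. Axiom $(E4)$ says that two independent uncertainties may be resolved in either order. It holds for any expected utility over a commutative ring in which the weights at a node depend only on the degrees at that node.

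**Example 1** *RPU does not satisfy $(E3)$, nor even its left-to-right implication. It lists the trajectories leading to $\overline x$ and to $\underline x$ by decreasing possibility, and compares these lists position by position, looking at $\underline x$ first. Take $\pi=[0.3/\overline x,1/\underline x,0.1/\underline x]$ and $\pi'=[0.2/\overline x,1/\underline x]$. The first position decides in favor of $\pi$. For $[1/\pi,0.4/\overline x]$ and $[1/\pi',0.4/\overline x]$, the first position gives a tie and the second decides in favor of the latter.*

A *possibilistic MDP* has a finite set $S$ of states and a finite set $A$ of actions. Each action $a$ belongs to one state $s(a)$, and each state has at least one action. An action is a list of branches $[\lambda_1/t_1,\dots,\lambda_k/t_k]$, with degrees as above and $t_i\in S\cup X$. The process stops when it reaches $X$.

A *policy* chooses an action after each history. It is *stationary* if its choice depends only on the current state. From each state, a policy induces a possibly infinite tree. The three criteria above extend to such trees through their finite trajectories. A problem with a finite horizon, written in unary, is treated as an acyclic MDP by including time in the state.

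Since $PU$ is only meaningful for normalized distributions, we use the following condition.

$(N)$ (Normalization) Under every stationary policy, every state is joined to $X$ by a path whose degrees all equal $1$.

Acyclic MDPs satisfy $(N)$. The condition also allows cycles, including fully possible ones. It cannot be replaced by simply discarding the policies that are not normalized.

**Example 2** *Let state $s$ have the actions $[1/\underline x]$ and $[1/s,\lambda/\overline x]$, with $0<\lambda<1$. The normalized policies induce $\pi_0=[1/\underline x]$ and $\pi_{k+1}=[1/\pi_k,\lambda/\overline x]$. Axiom $(E2)$ gives $\pi_1\succ\pi_0$, and $(E3)$ then gives $\pi_{k+1}\succ\pi_k$ for all $k$. None of them is optimal.*

## 3 SEQUENTIAL POSSIBILISTIC UTILITY

Fix $\Sigma\subseteq V$ and a letter $\varepsilon_\lambda$ for each $\lambda\in\Sigma$. For distinct words $w,w'$ in these letters, we define $w\lhd w'$ ("$w$ is before $w'$") as follows.

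1. If some degree occurs a different number of times in $w$ and $w'$, take the least such degree. The word with fewer occurrences comes first.
2. Otherwise, take the first position at which the words differ. The word with the greater degree there comes first.

The first rule is leximin, and the second breaks its ties chronologically. The relation $\lhd$ is a well-order, because the lexicographic order on $\mathbb N^\Sigma$ is one and finitely many words have given numbers of occurrences. The empty word $\emptyset$ comes first. The order is preserved by concatenation on either side.

Let $\mathcal R$ be the ring of formal series $f=\sum_w f[w]\,w$ with real coefficients. The *leading word* of $f\ne0$ is the first $w$ with $f[w]\neq0$, and its *leading term* is $f[w]\,w$. We write $f>0$ if this coefficient is positive. The leading term of a product is the product of the leading terms, so $\mathcal R$ is a totally ordered ring.

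If the letters commute and only the first rule is used, we get a second ordered ring $\mathcal R^c$. In that ring, "word" means monomial. Lemmas 1 to 3 and their proofs are valid in both rings.

The *level* $\ell(f)$ of $f>0$ is the least degree in its leading word, or $1$ if that word is empty. We set $\ell(0)=0$.

**Lemma 1** *For $f,g\ge0$ we have $\ell(fg)=\ell(f)\wedge\ell(g)$, and $f\le g$ implies $\ell(f)\le\ell(g)$. If $f_i\ge0$ and $\sum_i f_i$ converges absolutely in each coefficient, then $\sum_if_i\ge0$ and $\ell(\sum_if_i)=\bigvee_i\ell(f_i)$.*

**Proof.** The product formula is immediate. For the sum, discard the zero terms and let $w$ be the first of the leading words. No $f_i$ has a term before $w$. All the $f_i[w]$ are nonnegative and one is positive. So the sum is positive, with leading word $w$. By the first rule, the least degree of $w$ is at least that of any later word, which gives the formula. Monotonicity follows from $g=f+(g-f)$. ∎

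Now take $\Sigma=V\setminus\{0,1\}$. At a node with degrees $\lambda_1,\dots,\lambda_k$, of which $q$ equal $1$, define the weights

$$p_i=\varepsilon_{\lambda_i}\ \text{ if }\lambda_i<1,\qquad p_i=\frac1q\Big(1-\sum_{j:\lambda_j<1}\varepsilon_{\lambda_j}\Big)\ \text{ if }\lambda_i=1. \tag{1}$$

They are positive, they sum to $1$, and $\ell(p_i)=\lambda_i$. The *sequential possibilistic utility* is defined in $\mathcal R$ by

$$SPU([\lambda_1/\pi_1,\dots,\lambda_k/\pi_k])=\sum_i p_i\,SPU(\pi_i).$$

For a consequence with $u(x)=\langle\lambda,\mu\rangle$, the value $SPU(x)$ is $\varepsilon_\lambda$ if $\lambda<1$, is $1-\varepsilon_\mu$ if $\mu<1$, and is $1/2$ otherwise. Here $\varepsilon_0$ stands for $0$. The same formulas in $\mathcal R^c$ define $SPU^c$. Both criteria use only the order of $V$.

**Theorem 1** *The relation represented by $SPU$ satisfies $(E1)$, $(E2)$ and $(E3)$. It satisfies $(E4)$ whenever all the $\lambda_i$ equal $1$, and it satisfies $[\lambda_1/\pi,\dots,\lambda_k/\pi]\sim\pi$. The relation represented by $SPU^c$ satisfies $(E1)$ through $(E4)$.*

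**Proof.** Axiom $(E1)$ is clear. The two mixtures in $(E3)$ differ in value by $p_1(SPU(\pi)-SPU(\pi'))$, with $p_1>0$. For $(E2)$, we show that $0\le SPU(\pi)\le1$ and

$$PU(\pi)=\big\langle\ell(SPU(\pi)),\ \ell(1-SPU(\pi))\big\rangle. \tag{2}$$

This holds for consequences. It passes to mixtures by Lemma 1, since $1-\sum_ip_if_i=\sum_ip_i(1-f_i)$. As $\ell$ is monotone, $SPU(\pi)\le SPU(\pi')$ implies $PU(\pi)\le PU(\pi')$, which is $(E2)$.

The stated indifference follows from $\sum_ip_i=1$. The same arguments apply to $SPU^c$. Finally, $(E4)$ holds when the weights of its two stages commute. This is always so in $\mathcal R^c$, and it is so in $\mathcal R$ when one stage has the real weights $1/k$. ∎

**Example 3** *The two comparisons that motivated RPU come out as intended. If $u(x)=\langle1,0.1\rangle$, then $[1/\overline x,1/x]$ has value $1-\varepsilon_{0.1}/2$, which exceeds the value $1-\varepsilon_{0.1}$ of $x$. Likewise $[1/\overline x,0.1/[1/\overline x,0.5/\underline x]]$ has value $1-\varepsilon_{0.1}\varepsilon_{0.5}$ and is preferred to $[1/\overline x,0.1/\underline x]$.*

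## 4 A POLYNOMIAL-TIME ALGORITHM

The value of a policy may have exponentially many terms, or infinitely many. We will never expand it. We work in a slightly more general model, which is used again in Section 6.

A *weighted process* has states $S$ and actions $A$. Each action $a$ has a reward $r(a)$ and a possibly empty list of branches, each with a weight $p\ge0$ and a successor in $S$. Rewards and weights are polynomials of degree at most one with rational coefficients. Let $P(a,t)$ be the total weight of the branches of $a$ leading to $t$, and write

$$P=P_*+\sum_{\lambda\in\Sigma}\varepsilon_\lambda P_\lambda,\qquad r=r_*+\sum_{\lambda\in\Sigma}\varepsilon_\lambda r_\lambda.$$

The constant part $P_*$ is nonnegative. We assume:

$(T)$ (Transience) There are real numbers $\xi(s)>0$ such that $\sum_tP_*(a,t)\xi(t)<\xi(s(a))$ for all $a$.

The algorithm does not need to know $\xi$. Every acyclic process satisfies $(T)$, since $\xi$ can be chosen backward from the last states.

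Let $W(h)$ be the product, in chronological order, of the weights along a history $h$. The value of a policy $\tau$ is

$$J^\tau(s)=\sum_hW(h)\,r(\tau(h)),$$

where $h$ ranges over the histories that start in $s$ and follow $\tau$. For a stationary policy $\sigma$, a superscript $\sigma$ on $P$ or $r$ selects the rows of its actions. The *advantage* of action $a$ with respect to $\sigma$ is

$$d(a)=r(a)+\sum_tP(a,t)J^\sigma(t)-J^\sigma(s(a)).$$

**Lemma 2** *Under $(T)$, the values converge absolutely in each coefficient. For stationary $\sigma$, the matrix $I-P_*^\sigma$ is invertible and $J^\sigma=r^\sigma+P^\sigma J^\sigma$. Moreover, for every policy $\tau$,*

$$J^\tau(s)-J^\sigma(s)=\sum_hW(h)\,d(\tau(h)). \tag{3}$$

*In particular, if no advantage is positive, then $\sigma$ is optimal from every state.*

**Proof.** For $\delta>0$, the norm $\|f\|=\sum_w|f[w]|\,\delta^{|w|}$ is submultiplicative. By $(T)$, if $\delta$ is small enough, there is $\gamma<1$ such that the branches $(p_i,t_i)$ of every action $a$ satisfy $\sum_i\|p_i\|\xi(t_i)\le\gamma\,\xi(s(a))$. Hence, under any policy,

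$$\sum_{|h|=k}\|W(h)\|=O(\gamma^k). \tag{4}$$

This gives the convergence of the values and of $\sum_k(P_*^\sigma)^k$, and the equation for $J^\sigma$.

The right side of (3), restricted to $|h|<k$, telescopes to

$$\sum_{|h|<k}W(h)\,r(\tau(h))+\sum_{|h|=k}W(h)\,J^\sigma(\mathrm{end}(h))-J^\sigma(s).$$

The middle sum tends to $0$ by (4), which proves (3). The last claim follows from Lemma 1. ∎

We now describe an *improvement step*. Suppose that some advantage with respect to $\sigma$ is positive.

1. Let $w$ be the first among the leading words of the positive advantages.
2. Let $B$ be the set of actions whose advantage has no term before $w$. It contains the actions of $\sigma$, whose advantage is zero.
3. Solve the real system
$$y(s)=\max_{a\in B,\ s(a)=s}\Big(d(a)[w]+\sum_tP_*(a,t)y(t)\Big). \tag{5}$$
4. Replace $\sigma$ by a stationary policy $\tau$ that attains these maxima.

System (5) is an ordinary Bellman equation. By $(T)$, its right side is a monotone contraction for the maximum norm weighted by $\xi$. Its unique solution therefore minimizes $\sum_sy(s)$ subject to the inequalities "$\ge$" in (5), and linear programming finds it in polynomial time. The step uses only the leading terms of the advantages, because for $a\in B$ the number $d(a)[w]$ is either zero or the leading coefficient.

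**Lemma 3** *Starting from any stationary policy, at most $|A|-|S|$ improvement steps can be made.*

**Proof.** Consider one step and put $\Delta=J^\tau-J^\sigma$. All actions of $\tau$ lie in $B$, and adding a nonempty prefix moves a word strictly later. By (3), $\Delta$ has no term before $w$, and

$$\Delta[w]=\sum_k(P^\tau_*)^k\,d^\tau[w]=y,$$

where $d^\tau$ is the column of the $d(\tau(s))$. The advantages with respect to $\tau$ are

$$d'(a)=d(a)+\sum_tP(a,t)\Delta(t)-\Delta(s(a)).$$

So $d'(a)$ and $d(a)$ agree before $w$. If $a\notin B$, then $d(a)$ has its leading word before $w$ and is negative by the choice of $w$. The same is then true of $d'(a)$. If $a\in B$, then $d'(a)$ has no term before $w$, and (5) gives

$$d'(a)[w]=d(a)[w]+\sum_tP_*(a,t)y(t)-y(s(a))\le0.$$

Hence the word of the next step, if there is one, is strictly after $w$, and its set $B'$ is contained in $\{a\in B:d'(a)[w]=0\}$.

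Suppose that $d'(a)[w]=0$ for all actions of $\sigma$. Then $y=P_*^\sigma y$, so $y=0$. This contradicts (5), because some $a\in B$ has $d(a)[w]>0$. Thus $B'\subsetneq B$.

At every step, $B$ contains the $|S|$ current actions and an action with positive advantage. The bound follows. ∎

It remains to compute leading terms. This is where noncommutativity is used.

**Lemma 4** *In $\mathcal R$, given a stationary policy $\sigma$, one can find in deterministic polynomial time which advantages are zero, and the leading terms of the others.*

**Proof.** Let $z=(\mathbf 1,J^\sigma,d)$, a column of $D=1+|S|+|A|$ series, where $\mathbf 1$ is the constant series. Every nonempty word can be written in exactly one way as $\varepsilon_\lambda w$. Taking its coefficient in the equations for $J^\sigma$ and $d$ gives $\mathbf 1[\varepsilon_\lambda w]=0$ and

$$J^\sigma[\varepsilon_\lambda w]=(I-P_*^\sigma)^{-1}\big(r_\lambda^\sigma\,\mathbf 1[w]+P_\lambda^\sigma J^\sigma[w]\big),$$

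$$d(a)[\varepsilon_\lambda w]=r_\lambda(a)\mathbf 1[w]+P_\lambda(a,\cdot)J^\sigma[w]+P_*(a,\cdot)J^\sigma[\varepsilon_\lambda w]-J^\sigma(s(a))[\varepsilon_\lambda w].$$

So $z[\varepsilon_\lambda w]=Z_\lambda z[w]$ for rational matrices $Z_\lambda$ that do not depend on $w$. These matrices and $z[\emptyset]$ are computable in polynomial time.

Call $w$ *essential* if $z[w]$ is not in the span of the vectors $z[w']$ with $w'\lhd w$. The vectors of the essential words are linearly independent, so there are at most $D$ such words. The leading word of each nonzero coordinate of $z$ is essential. It is therefore enough to list the essential words with their vectors.

If $z[w]=\sum_ic_iz[w_i]$ with $w_i\lhd w$, then $z[\varepsilon_\lambda w]=\sum_ic_iz[\varepsilon_\lambda w_i]$ with $\varepsilon_\lambda w_i\lhd\varepsilon_\lambda w$. Hence every suffix of an essential word is essential, and essential words have length less than $D$.

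The first essential word is $\emptyset$. Suppose that the first $j$ of them, $w_1,\dots,w_j$, are known. The next one, if any, is the first word whose vector lies outside the span of $z[w_1],\dots,z[w_j]$. Removing its first letter gives an earlier essential word. So it is found by testing the $j|\Sigma|$ candidates $\varepsilon_\lambda w_i$ by Gaussian elimination.

Each tested vector is obtained by applying at most $D$ of the matrices $Z_\lambda$ to $z[\emptyset]$. Its bit length is thus polynomial. ∎

A monomial has no distinguished first letter, so this proof fails in $\mathcal R^c$. There we need the following problem.

**LEAD.** The input is a square matrix whose entries are integer affine forms in commuting variables $\theta_1,\dots,\theta_m$. Decide whether its determinant is zero. If it is not, output the nonzero term whose exponent vector is lexicographically least.

If the $\theta_i$ are the letters listed by increasing degree, this is the leading term in $\mathcal R^c$. For fixed $m$, LEAD is solved in polynomial time by interpolation.

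**Theorem 2** *Every weighted process satisfying $(T)$ has a stationary policy that is optimal from every state among all policies. In $\mathcal R$, it can be computed in deterministic polynomial time. In $\mathcal R^c$, it can be computed in deterministic polynomial time with an oracle for LEAD.*

**Proof.** By Lemmas 2 and 3, at most $|A|-|S|$ improvement steps lead to an optimal policy. Each step is computed from the input and the current policy alone, so bit lengths do not accumulate. In $\mathcal R$, Lemma 4 supplies the leading terms. In $\mathcal R^c$, let $I_{s}$ be row $s$ of the identity matrix. The Schur complement formula gives

$$\det\begin{pmatrix}I-P^\sigma&-r^\sigma\\ P(a,\cdot)-I_{s(a)}&r(a)\end{pmatrix}=\det(I-P^\sigma)\,d(a).$$

The leading term of $\det(I-P^\sigma)$ is the nonzero constant $\det(I-P^\sigma_*)$. After clearing denominators, one call to LEAD gives the leading term of $d(a)$. ∎

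We return to possibilistic MDPs. The $SPU$ of a possibly infinite tree is $\sum_hW(h)\,SPU(\mathrm{end}(h))$, where $h$ ranges over its finite trajectories and the weights are given by (1). On finite trees this agrees with Section 3.

**Theorem 3** *In a possibilistic MDP satisfying $(N)$, the $SPU$ of every policy is well defined. Some stationary policy maximizes $SPU$ from every state, and it also maximizes $PU$. It can be computed in deterministic time polynomial in the size of the MDP and in $|V|$. The same holds for $SPU^c$, given an oracle for LEAD.*

**Proof.** Use the weights (1) and give reward $0$ to the actions. Turn each consequence $x$ into a state with a single action, which has no branch and has reward $SPU(x)$. The values of this weighted process are the $SPU$ values.

We check $(T)$. Give rank $1$ to the consequences. Inductively, give rank $j+1$ to each unranked state all of whose actions have a branch of degree $1$ toward a state of rank at most $j$. If some states stayed unranked, we could choose in each of them an action with no branch of degree $1$ toward a ranked state. This would contradict $(N)$.

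Let $K\ge2$ bound the number of branches of an action, and put $\xi(s)=1-K^{-2\,\mathrm{rank}(s)}$. The inequality in $(T)$ is trivial for consequences. For an action of a state of rank $j>1$, the row of $P_*$ is a probability distribution giving mass at least $1/K$ to lower ranks. Hence

$$\sum_tP_*(a,t)\xi(t)\le1-K^{-1}K^{-2(j-1)}<1-K^{-2j}.$$

So Theorem 2 applies.

The weights sum to $1$ at each node. By (4), the weights of the finite trajectories of any policy therefore sum to $1$, and $1-SPU=\sum_hW(h)\big(1-SPU(\mathrm{end}(h))\big)$. Lemma 1 now extends (2) to the trees of all policies. A maximizer of $SPU$ is thus a maximizer of $PU$. ∎

## 5 LIMITATIONS OF COMMUTATIVE CRITERIA

One could hope that some other criterion satisfying $(E4)$ is easier to optimize than $SPU^c$. We show that none is. In this section $X=\{\overline x,\underline x\}$, and we write $\rho*_\lambda\pi$ for $[1/\rho,\lambda/\pi]$. The first lemma derives a linear structure from the axioms.

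**Lemma 5** *Assume $(E1)$, $(E3)$ and $(E4)$. The formal differences $\pi-\pi'$ of lotteries generate, after a quotient, a totally ordered abelian group $\Gamma$ in which $\pi-\pi'\ge0$ iff $\pi\succsim\pi'$. There are commuting, additive and strictly increasing maps $T_\lambda:\Gamma\to\Gamma$, for $\lambda>0$, such that for all $\rho,\pi,\pi'$,*

$$(\rho*_\lambda\pi)-(\rho*_\lambda\pi')=T_\lambda(\pi-\pi'). \tag{6}$$

**Proof.** By $(E3)$, indifferent sublotteries can be substituted for each other anywhere. For a list of $2^k$ lotteries, let $M(\pi_1,\dots,\pi_{2^k})$ be the complete binary tree of depth $k$, with all degrees equal to $1$, whose leaves are replaced by the $\pi_i$.

Up to indifference, $M$ does not depend on the order of the list. This is clear for $k\le1$. For $k\ge2$, induction allows any permutation within each half, and $(E4)$ exchanges the second and third quarters. These moves generate all permutations.

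Let $F,G$ be multisets of lotteries of equal size. Write $F\ge G$ if $M(F+L)\succsim M(G+L)$, where the multiset $L$ brings the size to a power of $2$. By $(E3)$, the comparison is unchanged when $L$ is enlarged so as to double the total size. Any two choices of $L$ reach a common enlargement by such doublings. So the comparison does not depend on $L$, and depends only on the formal difference $F-G$.

This relation is complete and transitive. If $F\ge G$ and $F'\ge G'$, then $F+F'\ge G+F'\ge G+G'$. Let $\Gamma$ be the group of all differences $F-G$, modulo those with $F\ge G\ge F$. It is totally ordered, and its order extends $\succsim$.

Applying $(E4)$ once at each level of the binary tree gives

$$M\big((\rho_i*_\lambda\pi_i)_i\big)\sim M\big((\rho_i)_i\big)*_\lambda M\big((\pi_i)_i\big). \tag{7}$$

Take all $\rho_i=\underline x$. By (7) and $(E3)$, replacing every lottery $\pi$ by $\underline x*_\lambda\pi$ preserves the sign of $F-G$. This replacement therefore defines an additive, strictly increasing map $T_\lambda$ on $\Gamma$.

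By (7) and the symmetry of $M$, we have $M(\rho*_\lambda\pi,\ \underline x*_\lambda\pi')\sim M(\rho*_\lambda\pi',\ \underline x*_\lambda\pi)$. This is (6). Finally, $(E4)$ gives

$$(\underline x*_\mu\underline x)*_\lambda(\underline x*_\mu\pi)\ \sim\ (\underline x*_\lambda\underline x)*_\mu(\underline x*_\lambda\pi).$$

Subtracting the same relation for $\pi'$ and using (6), we get $T_\lambda T_\mu(\pi-\pi')=T_\mu T_\lambda(\pi-\pi')$. ∎

Write $V=\{0<\lambda_1<\dots<\lambda_m<1\}$ and $e=\overline x-\underline x\in\Gamma$. For an integer polynomial $f(\theta_1,\dots,\theta_m)$, let $f(T)$ be the operator obtained by substituting $T_{\lambda_i}$ for $\theta_i$. The sign of $f$ is its sign in $\mathcal R^c$.

**Lemma 6** *Assume moreover $(E2)$ or $(E2^+)$. Then $f(T)e$ has the same sign as $f$.*

**Proof.** Either axiom implies that, of two lotteries in which $\underline x$ is fully possible, the one in which $\overline x$ is strictly more possible is strictly preferred. In particular $T_1e>0$, so $e>0$.

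Let $0<\lambda<1$, let $Q$ be a possibly empty product of maps $T_\mu$ with $\mu>\lambda$, and let $K\ge1$ be an integer. We claim that

$$Qe>K\,T_\lambda e. \tag{8}$$

Write $Qe=\pi-\pi'$, where $\pi$ and $\pi'$ are obtained by applying the operations $\underline x*_\mu(\cdot)$ to $\overline x$ and to $\underline x$. Then $Qe-KT_\lambda e=F-G$ with

$$F=\pi+K(\underline x*_\lambda\underline x)+\underline x,\qquad G=\pi'+K(\underline x*_\lambda\overline x)+\underline x.$$

Pad both multisets with copies of $\underline x$. Then $\underline x$ is fully possible in $M(F)$ and in $M(G)$. The possibility of $\overline x$ exceeds $\lambda$ in $M(F)$ and equals $\lambda$ in $M(G)$. This proves (8).

With $Q$ empty, (8) gives $T_{\lambda_i}e<e$. By monotonicity, $Q'e\le e$ for every product $Q'$ of maps $T_{\lambda_i}$.

Let $\alpha$ be lexicographically smaller than $\beta$, with first difference at index $i$, and put $C=\prod_{j\le i}T_{\lambda_j}^{\alpha_j}$. By commutativity, $T^\alpha=CQ$ and $T^\beta=CT_{\lambda_i}Q'$, where $Q$ involves only degrees above $\lambda_i$. For every $K\ge1$,

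$$K\,T^\beta e\le C(K\,T_{\lambda_i}e)<CQe=T^\alpha e.$$

So the contribution of the leading term of $f$ outweighs all the others together. ∎

**Theorem 4** *For each finite scale $V$, let $\succsim_V$ be any relation satisfying $(E1)$, $(E3)$, $(E4)$ and one of $(E2)$, $(E2^+)$, $(E2^-)$. Then LEAD can be solved in deterministic polynomial time with an oracle that, given $V$ and an acyclic MDP with an initial state, returns a $\succsim_V$-optimal policy. It suffices to query MDPs in which one state has two actions and all others have one.*

**Proof.** Exchanging $\overline x$ with $\underline x$ and reversing the preference turns $(E2^-)$ into $(E2^+)$ and preserves the other axioms. We will only query pairs of lotteries that are not indifferent, so we may assume $(E2)$ or $(E2^+)$.

A *program* is a sequence of polynomials, each of which is $0$, $1$, $-g$, $\theta_ig$ or $g+g'$, where $g$ and $g'$ occur earlier. We first show that the oracle gives the sign of any nonzero polynomial computed by a program.

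To the $j$-th polynomial $g_j$ we attach lotteries $\pi_j,\pi_j'$ and an integer $k_j\le j$ such that

$$\pi_j-\pi'_j=T_1^{k_j}\,g_j(T)\,e.$$

- For $0$ and $1$, take $(\underline x,\underline x)$ and $(\overline x,\underline x)$.
- For a negation, exchange the two lotteries.
- For a product by $\theta_i$, apply $\underline x*_{\lambda_i}(\cdot)$ to both.
- For a sum $g_j+g_l$, first make the exponents equal by applying $\underline x*_1(\cdot)$ repeatedly to one pair. Then take $(\pi_j*_1\pi_l,\ \pi'_j*_1\pi'_l)$. As $*_1$ is symmetric, two applications of (6) show that the difference is $T_1(\pi_j-\pi'_j)+T_1(\pi_l-\pi'_l)$.

The number of sublotteries created is at most quadratic in the length of the program. Make each of them a state with one action. For the last pair $(\pi,\pi')$, add an initial state with the actions $[1/\pi]$ and $[1/\pi']$. By $(E3)$ and Lemma 6, the optimal action reveals the sign of the last polynomial, provided that it is nonzero.

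Now let $f$ be the determinant of a $D\times D$ instance of LEAD, where we may assume $m\ge1$. Mahajan and Vinay (1997) construct in polynomial time an acyclic graph, with edges labeled by signed matrix entries or $\pm1$, such that $f$ is the sum over source-to-sink paths of the products of the labels. Evaluating this sum vertex by vertex gives a program of polynomial length for $f$. Products by integers are done by repeated doubling.

The polynomials $f\pm\theta_1^{D+1}$ are nonzero. They have opposite signs if $f=0$, and both have the sign of $f$ otherwise. Changing sign if necessary, assume $f>0$.

Let $K$ be an integer of polynomial bit length exceeding all coefficients of $f$ in absolute value. Then $f-K\theta^\alpha$ is nonzero, and it is positive iff the leading monomial of $f$ is strictly before $\theta^\alpha$. A binary search in $\{0,\dots,D\}^m$, ordered lexicographically, finds the leading exponent $\alpha$. A second binary search, on the sign of $2f-(2k+1)\theta^\alpha$ for $0\le k<K$, finds its coefficient. ∎

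**Corollary 1** *The following statements are equivalent, with $V$ part of the input and all algorithms deterministic.*

1. *Some family of relations satisfying $(E1)$ through $(E4)$ can be optimized in polynomial time on acyclic MDPs.*
2. *LEAD can be solved in polynomial time.*
3. *$SPU^c$ can be optimized in polynomial time on all MDPs satisfying $(N)$.*

**Proof.** Theorem 4 gives $1\Rightarrow2$, Theorem 3 gives $2\Rightarrow3$, and Theorem 1 gives $3\Rightarrow1$. ∎

LEAD contains the problem of deciding whether a symbolic determinant is identically zero. Kabanets and Impagliazzo (2004) showed that a deterministic polynomial algorithm for the latter implies that NEXP $\not\subseteq$ P/poly or that the permanent has no arithmetic formulas of polynomial size. Each statement of Corollary 1 would have this consequence. The zero test is easy with randomization, but we know of no randomized polynomial algorithm for LEAD itself.

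## 6 LEXICOGRAPHIC RANKINGS

We now apply these results to the criteria of Ben Amor et al. (2019). Over a horizon $H$, a trajectory is described by the vector $(\lambda_1,\dots,\lambda_H,v(x))$ of its degrees and final utility, and these vectors are compared by leximin. The *leximax-leximin* criterion sorts the vectors of each policy from best to worst and compares the lists lexicographically, a missing entry being worst.

Take $\Sigma=V$, so that $\varepsilon_0$ and $\varepsilon_1$ are now letters too. Define in $\mathcal R$

$$LEX(\pi)=\sum\varepsilon_{\lambda_1}\cdots\varepsilon_{\lambda_k}\,\varepsilon_{v(x)},$$

where the sum is over the finite trajectories of $\pi$. Let $LEX^c$ be the same sum in $\mathcal R^c$. By Lemma 1, both have level $U^+(\pi)$. So both satisfy $(E1)$, $(E2^+)$ and $(E3)$, and $LEX^c$ satisfies $(E4)$.

Over a horizon $H$, monomials are the leximin classes of trajectories, and their coefficients count the trajectories in each class. Thus $LEX^c$ represents leximax-leximin exactly. It also extends this criterion to an infinite horizon with terminal utilities: among trajectories with the same degrees below $1$, shorter ones come first. The criterion $LEX$ differs only in breaking leximin ties chronologically before the lists are compared.

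**Theorem 5** *Condition $(N)$ is not needed in the following statements.*

1. *Every possibilistic MDP has a stationary $LEX$-optimal policy, computable in deterministic polynomial time with $V$ part of the input.*
2. *Every possibilistic MDP has a stationary $LEX^c$-optimal policy, computable in deterministic polynomial time for each fixed $V$.*
3. *With $V$ part of the input, optimizing leximax-leximin over a finite horizon and optimizing $LEX^c$ over an infinite horizon are both equivalent to LEAD under polynomial-time Turing reductions.*
4. *Over a finite horizon $H$, count the final utility as stage $H+1$, and suppose that at most $c$ degrees occur at more than one stage. Then a leximax-leximin optimal policy can be computed in deterministic time polynomial in the input size and $(H+2)^c$.*

**Proof.** Give weight $\varepsilon_\lambda$ to each branch of degree $\lambda$, and reward $\varepsilon_{v(x)}$ to each consequence $x$. Then $P_*=0$, so $(T)$ holds. Theorem 2 gives statements 1 and 2, and the reductions to LEAD in statement 3.

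Theorem 4 gives the converse reduction for $LEX^c$. For a finite horizon, apply it to the variant of $LEX^c$ in which $\varepsilon_1$ is replaced by the number $1$. This variant satisfies the same axioms and agrees with $LEX^c$ when all trajectories have equal length. It is unchanged by the insertion of sure steps, and such steps turn an acyclic MDP into a finite-horizon problem of polynomial size.

For statement 4, call *shared* the degrees that occur at several stages. Add to the state the number of occurrences so far of each shared degree. This multiplies the number of states by at most $(H+2)^c$. Treat the final utility as the degree of one more branch. Give weight $1$ to a branch of shared degree, and weight $\varepsilon_\lambda$ to any other branch of degree $\lambda$. At the end, append a chain of branches whose weights are the recorded letters in increasing order, followed by reward $1$.

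This weighted process is acyclic and has the same history-dependent policies as the original one. The word of a trajectory consists of its unshared letters in the order of their stages, followed by its sorted shared letters. It is therefore determined by its monomial. So the comparisons in $\mathcal R$ and in $\mathcal R^c$ agree, and Theorem 2 applies in $\mathcal R$. The resulting policy may depend on the recorded counts. ∎

The pessimistic criterion leximin-leximax is handled in the same way, with the reward $-\varepsilon_{n(v(x))}$ and Axiom $(E2^-)$.

## 7 CONCLUSION

We have shown that the drowning effect can be removed from normalized possibilistic MDPs at polynomial cost, on any finite scale and over an infinite horizon. The price is that the decision maker cares about the order in which unlikely events occur. If this order must be irrelevant, then no complete, strictly independent refinement is easier to optimize than LEAD when the scale is part of the input, and both $SPU^c$ and leximax-leximin meet this bound.

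The lower bound is a reduction, and we have not determined whether LEAD is tractable. By Theorem 5, a randomized polynomial algorithm for it would give one for leximax-leximin, and conversely. Our infinite-horizon results concern terminal consequences. Criteria that assign a utility to nonterminating trajectories are left for future work.
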